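# Reproducing Gaussian limit laws for regression functionals under finite-variance errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider fixed-design regression with design gaps of order $1/n$ and a regression function in a Hölder ball of exponent $\beta$. The errors are martingale differences of unknown law, with conditional variances at most $\sigma^2$ and conditionally uniformly integrable squares. For $\beta>1/4$ we prove that every statistic of fixed dimension, designed for Gaussian errors of variance $s^2>\sigma^2$, has a randomized counterpart whose distribution function is the same up to $o(1)$. The approximation is uniform in the statistic, the regression function and the error law. Hence limit laws, power functions and confidence intervals carry over for arbitrary functionals. The theorem fails for $\beta\le1/4$, fails without uniform integrability, and cannot be obtained from a Le Cam randomization of the sample.

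**Key words:** Nonparametric regression, functionals, limit distributions, heavy tails, comparison of experiments

## 1. Introduction

Functionals of a regression function have been studied along two lines. The first keeps the errors general and fixes the estimator. Goldstein and Messer [7] treated kernel plug-in estimators. Babilua, Nadaraya and Sokhadze [1] substituted the Gasser–Müller estimator [6] into a smooth functional on the Sobolev space $W_m^2$. They sought exponential bounds and a central limit theorem, assuming only that the errors are independent and identically distributed with finite variance.

The second line fixes Gaussian errors and looks for the best estimator. It has produced efficient estimators of smooth functionals [16] and improved rates for nonsmooth ones [9, 11], by constructions that rely on normality. Methods that need only moment conditions exist for particular targets: a mean [4], a smooth functional [5, 10], or the regression function itself [12].

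The usual bridge between the two lines is asymptotic equivalence [2]. Grama and Nussbaum [8] established it for a known regular error density and smoothness above $1/2$. Cai and Zhou [3] reduced local medians to Gaussian regression for an unknown regular symmetric density and smoothness above $3/4$. Neither result covers errors that are restricted only by their variance.

In the present paper we ask how much of the Gaussian theory survives under assumptions like those of [1]. Consider the model
$$Y_i=a(t_i)+\varepsilon_i,\qquad 0\le t_1\le\dots\le t_n\le1, \tag{1}$$
and its Gaussian analogue
$$X_i=a(t_i)+sZ_i, \tag{2}$$
where the $Z_i$ are independent standard normal variables. Write $Q_a$ for probabilities in (2). Statistics may be randomized, and inequalities between vectors are coordinatewise.

Our main result is Theorem 3. Suppose that the design gaps are $O(1/n)$ and that $a$ lies in a Hölder ball of exponent $\beta>1/4$. Suppose that the errors are martingale differences with conditional variances at most $\sigma^2<s^2$ and conditionally uniformly integrable squares. Then, for fixed $d$, every statistic $T(X)\in\mathbb R^d$ has a counterpart $T^*(Y)$ such that
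$$\sup_{u\in\mathbb R^d}\big|P(T^*\le u)-Q_a(T\le u)\big|\to0,$$
uniformly in $T$, $a$ and the error law. No regularity of $T$ is required. Under the same assumptions, Theorem 4 bounds the minimax $L_p$ risk of every bounded functional by its Gaussian value, up to a factor $1+o(1)$ and a term smaller than every power of $1/n$.

Theorem 5 shows that the exponent $1/4$ is sharp and that uniform integrability cannot be dropped. It also shows that no transformation of (1) yields (2) in total variation, even for very smooth $a$. The counterpart therefore has to be built separately for each statistic. We make no claim about the cost of computing it.

We first estimate the law of $T$ by a signed measure, and then show that this measure can be made almost positive. Signed kernels between experiments appear in [13], and powers of a parameter are replaced by products of independent estimates in [10]. The positivity argument adapts the Lindeberg method for functions with small influences [14]. The additional point is that *every* statistic in (2) can be replaced by one with small influences and nearly the same law. Comparison of experiments for a bounded number of decisions is classical [21]. An analogue in information theory is that Gaussian noise is the worst additive noise for network capacity [20].

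## 2. Representation theorem

We use the following conditions.

**Conditions on $a$ and the design:**

- (a1) $t_{i+1}-t_i\le D/n$ for all $i$.
- (a2) $a\in\Sigma(\beta,L)$, that is, $|a(t)|\le L$ and $|a(t)-a(u)|\le L|t-u|^\beta$ on $[0,1]$.
- (a3) $1/4<\beta\le1$.

**Conditions on $\varepsilon_i$.** The errors, whose law may depend on $n$, are adapted to a filtration $(\mathcal F_i)$, and:

- (ε1) $E(\varepsilon_i\mid\mathcal F_{i-1})=0$ and $E(\varepsilon_i^2\mid\mathcal F_{i-1})\le\sigma^2$.
- (ε2) $E(\varepsilon_i^2\mathbf 1\{|\varepsilon_i|>x\}\mid\mathcal F_{i-1})\le\omega(x)$, where $\omega$ is a fixed function with $\omega(x)\to0$ as $x\to\infty$.

**Condition on the Gaussian model:**

- (s1) $s>\sigma>0$ are fixed.

Independent errors with any fixed centered law of variance at most $\sigma^2$ satisfy (ε1) and (ε2). Condition (ε2) is not needed before Section 4.

In the proofs of Sections 2–4 we divide the observations by $\sqrt{\sigma s}$, so that $\sigma<1<s$. Unless stated otherwise, constants $C$ depend only on $\beta,L,D,\sigma,s,d$, and $n$ is large in terms of these quantities. Put $\sigma_1=(1+\sigma)/2$ and $\theta_i=a(t_i)$. Then
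$$|\theta_i-\theta_j|\le C(|i-j|/n)^\beta. \tag{3}$$
Let $X'\sim N(\theta,I)$ be independent of $\mathcal F_n$.

**Multilinear substitutes.** Let $y\in\mathbb R^k$ with $k\ge5$. Denote by $m_l^{i}$ the average of all products of $l$ distinct coordinates other than $y_i$. Define $m_l^{ij}$ likewise, omitting both $y_i$ and $y_j$.

For each multi-index $\alpha$ with $|\alpha|\le3$ we define a multilinear polynomial $p_\alpha$. If the monomial $y^\alpha$ is multilinear, then $p_\alpha=y^\alpha$. The other monomials are replaced as follows:
$$y_i^2\mapsto 2y_im_1^i-m_2^i,\qquad y_i^2y_j\mapsto y_j(2y_im_1^{ij}-m_2^{ij}),\qquad y_i^3\mapsto3y_im_2^i-2m_3^i .$$
These polynomials have two properties.

- (p1) The difference $p_\alpha(y)-y^\alpha$ and its gradient vanish when all coordinates of $y$ are equal.
- (p2) The coefficient vector of $\sum_\alpha z_\alpha p_\alpha/\sqrt{\alpha!}$ has Euclidean norm at most $(1+C_0k^{-1/2})|z|_2$, where $C_0$ is an absolute constant.

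Property (p1) follows by differentiation. In (p2), the multilinear monomials contribute at most $|z|_2$. For each remaining $\alpha$, the absolute coefficients of $p_\alpha$ sum to at most 5. In degree $l\in\{2,3\}$ there are $O(k^{l-1})$ such $\alpha$, and by symmetry their total is shared equally among $\binom kl$ monomials. Their coefficient matrix thus has absolute column sums at most 5 and absolute row sums $O(1/k)$. By Schur's test its norm is $O(k^{-1/2})$.

Fix $k$ so large that
$$\lambda=\sigma_1(1+2C_0k^{-1/2})<1 .$$

**Blocks and preliminary estimates.** Choose an integer $w\in[n^{1/10},n^{1/10}+k)$ such that $B=(n-w)/k$ is an integer. For $1\le b\le B$ put
$$i_b=w+(b-1)k,\qquad I_b=\{i_b+1,\dots,i_b+k\}.$$
The initial indices are treated last: $I_{B+1}=\{1,\dots,w\}$ and $i_{B+1}=\lfloor n^{1/3}\rfloor$.

We use medians of means [17]. Let $J=\lceil n^{1/20}\rceil$ and $\ell_b=\lfloor\min(i_b,n^{1/3})/J\rfloor$. Take $J$ consecutive groups of $\ell_b$ observations, ending at index $i_b$. Let $c_b$ be a median of the group means.

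Given the past, the mean error in a group exceeds $\sqrt{8/\ell_b}$ in absolute value with probability at most $1/8$. The probability that this happens in at least half of the groups is at most $2^J8^{-J/2}=2^{-J/2}$. By (3), $\theta$ varies by at most $Cn^{-1/6}$ over these groups and $I_b$. Put $\tau_b=C\ell_b^{-1/2}$ with $C$ large. Then
$$\max_{i\in I_b}|c_b-\theta_i|\le\tau_b \tag{4}$$
holds for all $b$, outside an event of probability at most
$$\chi_n=n2^{-J/2}.$$
Our choices give $\max_b\tau_b\to0$ and
$$\sum_{b\le B}\tau_b^8\le CJ^4(w^{-3}+n^{-1/3})\to0,\qquad w\tau_{B+1}^2\to0. \tag{5}$$

**The signed kernel.** For a bounded Borel function $g$ of the variables in $I_b$, put $G(u)=Eg(c_b\mathbf 1+u+Z)$, where the expectation is over a standard normal vector $Z$ only. Define
$$K_bg=\sum_{|\alpha|\le3}\frac{\partial^\alpha G(0)}{\alpha!}\,p_\alpha(Y_{I_b}-c_b\mathbf 1)\quad(b\le B),\qquad K_{B+1}g=G(0). \tag{6}$$
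Each $K_b$ is integration against a Gaussian density multiplied by a polynomial, and $K_b1=1$. Hence the product $K=K_{B+1}\cdots K_1$ is integration against a signed density on $\mathbb R^n$ of total mass one. It is computed from the data and $\sigma,s$ alone.

For the analysis we modify $K$ in two ways. First, whenever $c_b$ violates (4), we replace it by $\theta_{\min I_b}$, so that (4) always holds. Second, we replace $Y$ by $\theta+e$ inside the polynomials $p_\alpha$, without recomputing the $c_b$. Here $e$ is any *admissible* sequence, meaning complex martingale differences for $(\mathcal F_i)$ with $E(|e_i|^2\mid\mathcal F_{i-1})\le\sigma_1^2$. Denote the resulting operators by $K_b^e$ and $K^e$. Then $P(K\ne K^\varepsilon)\le\chi_n$.

**Lemma 1** *There are numbers $\eta_b$, not depending on $a$ or the errors, with $\sum_b\eta_b^2\to0$ and the following property. Let $g$ be bounded and complex valued, and let $g(X'_{I_b})$ have mean $\bar g$ and standard deviation $v$. Then*
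$$K_b^eg=\bar g+\xi_\varnothing+\xi,\qquad \xi=\sum_{\varnothing\ne A\subset I_b}\xi_A\prod_{i\in A}e_i,$$
*where the coefficients depend only on $g,\theta,c_b$ and satisfy*
$$|\xi_\varnothing|\le\eta_bv,\qquad \sigma_1^2\sum_{A\neq\varnothing}|\xi_A|^2\le\lambda^2v^2 .$$
*For $b=B+1$ we have $\xi=0$.*

**Proof** Since $K_b^e1=1$, we may assume $\bar g=0$. Put $h=\theta_{I_b}-c_b\mathbf 1$, so that $|h|_\infty\le\tau_b$ and $G(h)=0$. We have
$$G(u)=E\big[g(\theta_{I_b}+Z)\exp\{(u-h)\cdot Z-|u-h|_2^2/2\}\big].$$
For $b=B+1$, the Cauchy–Schwarz inequality gives the claim with $\eta_b^2=\exp(w\tau_b^2)-1$.

Let $b\le B$. The same inequality bounds all derivatives of $G$ of order at most four by $Cv$ on $[-1,1]^k$. By (p1) and (3), $|p_\alpha(h)-h^\alpha|\le Cn^{-2\beta}$. Taylor's formula for $G(h)=0$ therefore gives
$$|\xi_\varnothing|=\Big|\sum_\alpha\frac{\partial^\alpha G(0)}{\alpha!}p_\alpha(h)\Big|\le C(\tau_b^4+n^{-2\beta})v=:\eta_bv .$$
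By (5) and $\beta>1/4$, we have $\sum_b\eta_b^2\to0$.

As a polynomial in $e$, the quantity $K_b^eg$ differs from $\sum_\alpha\partial^\alpha G(h)p_\alpha(e)/\alpha!$ by coefficients of size $O(\tau_bv)$. The numbers $\partial^\alpha G(h)/\sqrt{\alpha!}$ are orthonormal Hermite coefficients of $g(\theta_{I_b}+\cdot)$, so their squared moduli sum to at most $v^2$. Now (p2) bounds the norm of the coefficient vector by $(1+C_0k^{-1/2}+C\tau_b)v\le\lambda v/\sigma_1$. □

Let $V_b^e(f)$ be obtained by applying $K_1^e,\dots,K_b^e$ to a bounded function $f$ on $\mathbb R^n$ and substituting $X'$ for the remaining variables. Thus $V_0^e(f)=f(X')$ and $V_{B+1}^e(f)=K^ef$.

Write $E_*$ for conditional expectation given $\mathcal F_{i_b}$ and the coordinates of $X'$ in $I_{b+1},\dots,I_{B+1}$. For $b=B+1$ we condition on $\mathcal F_n$. Under this conditioning $c_b$ is fixed, and there is a fixed function $g$ such that
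$$V_{b-1}^e(f)=g(X'_{I_b}),\qquad V_b^e(f)=K_b^eg. \tag{7}$$
Integrating out the $e_i$ one at a time, starting with the last, gives
$$E_*\xi=0,\qquad E_*|\xi|^2\le\sum_{A\neq\varnothing}\sigma_1^{2|A|}|\xi_A|^2\le\lambda^2v^2 .$$
By the Cauchy–Schwarz inequality,
$$E_*|K_b^eg|^2\le(|\bar g|+\eta_bv)^2+\lambda^2v^2\le\Big(1+\frac{\eta_b^2}{1-\lambda^2}\Big)E_*|g(X'_{I_b})|^2. \tag{8}$$

Suppose next that $f$ and $e$ are real and that $|e_i|\le M$. Then $|\xi|\le C_Mv$, so $E_*|\xi|^q\le C_M^{q-2}\lambda^2v^q$ for $q\geq2$. We use the inequality
$$\|x+\xi\|_q^2\le x^2+(q-1)\|\xi\|_q^2,$$
valid for a constant $x$, a centered variable $\xi$ and $q\ge2$ [19]. Choose $q\in(2,3]$, depending on $M$, such that $(q-1)(C_M^{q-2}\lambda^2)^{2/q}\le(1+\lambda^2)/2$. As in (8), and because $\|\cdot\|_2\le\|\cdot\|_q$,
$$E_*|K_b^eg|^q\le\Big(1+\frac{2\eta_b^2}{1-\lambda^2}\Big)^{q/2}E_*|g(X'_{I_b})|^q .$$
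Taking expectations and multiplying over the blocks, we arrive at the following statement.

**Theorem 1** *Assume (a1)–(a3), (ε1) and (s1). There is a positive sequence $\kappa_n\to0$ such that, for all admissible $e$, all bounded Borel $f$ and all $b$,*
$$E|V_b^e(f)|^2\le(1+\kappa_n)E|f(X')|^2. \tag{9}$$
*For every $M$ there is $q\in(2,3]$ such that, for large $n$, real $f$ and real admissible $e$ with $|e_i|\le M$,*
$$E|V_b^e(f)|^q\le2E|f(X')|^q. \tag{10}$$

Inequality (9) also controls the bias. Apply it to $t+f-Ef(X')$, use $K^\varepsilon1=1$, and optimize over $t\in\mathbb R$. For $0\le f\le1$ and large $n$ this gives
$$|EK^\varepsilon f-Ef(X')|\le\sqrt{2\kappa_n}. \tag{11}$$

## 3. Consistency and exponential bounds

Let $T$ be an $\mathbb R^d$-valued statistic in (2), with law $\mu$ under $Q_a$. For a Borel function $\phi:\mathbb R^d\to[0,1]$ put
$$f_\phi(x)=E\,\phi\big(T(x+\sqrt{s^2-1}\,Z)\big).$$
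Then $Ef_\phi(X')=\int\phi\,d\mu$. Define the *signed law* $\hat\mu$ of $T$ and its modification $\bar\mu$ by
$$\int\phi\,d\hat\mu=Kf_\phi,\qquad\int\phi\,d\bar\mu=K^\varepsilon f_\phi .$$
Both are finite signed measures of total mass one, absolutely continuous with respect to $\mu$. They coincide with probability at least $1-\chi_n$.

Nelson's hypercontractive inequality [15] states that $\|E(F(Z_2)\mid Z_1)\|_2\le\|F(Z_2)\|_{1+\rho^2}$ for jointly Gaussian standard normal vectors with cross-covariance $\rho I$. Take $\rho=1/s$. Together with (9), this gives
$$E\Big(\int\phi\,d\bar\mu\Big)^2\le2\Big(\int\phi\,d\mu\Big)^{1+\delta},\qquad\delta=\frac{s^2-1}{s^2+1}>0. \tag{12}$$

In the proofs it is convenient to make the marginals uniform. Let $F_j$ be the marginal distribution functions of $\mu$. Extend all these measures to $\mathbb R^d\times[0,1]^d$ by taking products with Lebesgue measure, and put
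$$U_j(z,y)=F_j(z_j-)+y_j\big(F_j(z_j)-F_j(z_j-)\big).$$
Under $\mu$, each $U_j$ is uniform, and $\{z_j\le u\}=\{U_j<F_j(u)\}$ up to a null set. Integrating over $y$ shows that (12) also applies to events defined by $U$.

**Theorem 2** *Assume (a1)–(a3), (ε1) and (s1). For a real statistic $T$ put*
$$T^\circ=\inf\{u:\hat\mu((-\infty,u])>1/2\}.$$
*Then, for large $n$, all $z\in\mathbb R$ and all $x>0$,*
$$P(|T^\circ-z|>x)\le C\,Q_a(|T-z|>x)^{1+\delta}+\chi_n .$$

**Proof** We work on the event $\hat\mu=\bar\mu$. If $T^\circ>z+x$, then $\bar\mu((z+x,\infty))\ge1/2$. This case is settled by (12) and Chebyshev's inequality.

Put $p=Q_a(T<z-x)$. If $T^\circ<z-x$, then $\sup_{y\le p}|\bar\mu\{U<y\}|\geq1/2$. For $j\geq1$, partition $[0,p)$ into $2^j$ equal intervals. Each $[0,y)$ with $y\le p$ is a disjoint union of such intervals, with at most one for each $j$. By (12), the $L_2$ norm of the supremum is at most
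$$\sum_{j\ge1}\big(2^j\cdot2(2^{-j}p)^{1+\delta}\big)^{1/2}\le Cp^{(1+\delta)/2}.$$
Chebyshev's inequality completes the proof. □

Take $z=\mathfrak A(a)$ for a functional $\mathfrak A$. If $\sum_nQ_a(|T_n-\mathfrak A(a)|>x_n)<\infty$, the Borel–Cantelli lemma gives $|T_n^\circ-\mathfrak A(a)|\le x_n$ for all large $n$, almost surely. The exponential bounds in [1] rest on McDiarmid's inequality, which requires bounded errors. For $T^\circ$ the variance bound is enough.

## 4. Limit theorem

To reproduce the law of $T$ we would like to sample from $\hat\mu$. This measure can be far from positive when $T$ depends strongly on a few observations. We first remove such dependence.

For a randomized statistic $S$ with finitely many values and continuously differentiable conditional probabilities, put
$$\Gamma_S(x)=\max_{i\le n}\sum_z\big|\partial_iP(S=z\mid X=x)\big| .$$

**Lemma 2** *Assume (a1). Let $T$ take values in a Borel set $\mathcal Z_0\subset\mathbb R^d$. There is a statistic $S$ with finitely many values in $\mathcal Z_0$ and bounded $\Gamma_S$ such that, for every $a\in\Sigma(1/4,L)$,*
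$$\sup_u|Q_a(S\le u)-Q_a(T\le u)|+E_{Q_a}\Gamma_S(X)\le Cn^{-1/24}.$$

**Proof** We index the Gaussian laws by $\theta$ and put $N=\lceil n^{1/12}\rceil$. We consider only rules with $\Gamma_S\le2LN$ everywhere. The set of possible vectors $\theta$ is bounded. Hence it has a finite subset $\Theta$ such that every $Q_\theta$ is within $1/n$ in total variation of a law indexed by $\Theta$. It suffices to treat $\theta\in\Theta$.

Next we make $T$ finite valued. Partition each axis into finitely many points and open intervals, so that each interval has marginal probability at most $1/n$ for all $\theta\in\Theta$. In every product cell that meets $\mathcal Z_0$, replace $T$ by one fixed point of $\mathcal Z_0$ in that cell. This changes its distribution functions by at most $d/n$. So we may assume that $T$ takes values in a finite set $\mathcal Z$. For statistics with values in $\mathcal Z$, finitely many thresholds $u$ suffice.

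For each of the finitely many triples $o=(\theta,u,\iota)$ with $\iota=\pm1$, put
$$\Phi_o(S)=\iota\{Q_\theta(S\le u)-Q_\theta(T\le u)\}+E_{Q_\theta}\Gamma_S(X).$$
These are convex functions on the convex set of $\mathcal Z$-valued rules under consideration. Separation in finite dimension gives
$$\inf_S\max_o\Phi_o(S)=\max_\pi\inf_S\sum_o\pi(o)\Phi_o(S),$$
where $\pi$ runs over probability vectors. It remains to bound the right side by $Cn^{-1/24}$.

Regard $\pi$ as a prior, let $\pi_x$ be the posterior given $X=x$, and use the loss $\iota\mathbf 1\{z\le u\}$. Draw $N$ independent triples from $\pi_x$. Let $S$ minimize their average loss over $z\in\mathcal Z$, with ties broken in a fixed order.

For a class of sets of Vapnik–Chervonenkis dimension at most $d$, the expected maximal deviation of empirical frequencies from probabilities is at most $C\sqrt{d/N}$ [22, Section 8.3]. Apply this to orthants, separately for the two signs. The posterior expected loss of $S$ then exceeds the minimal one by at most $CN^{-1/2}$. In particular, the $\pi$-average of the first term of $\Phi_o(S)$ is at most $CN^{-1/2}$.

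For the second term, note that
$$\partial_i\log\pi_x(o)=s^{-2}\{\theta_i-E(\theta_i\mid X=x)\}$$
on the support of $\pi$. Differentiating the joint probabilities of the $N$ draws gives
$$\Gamma_S(x)\le N\max_iE\big(|\theta_i-E(\theta_i\mid X=x)|\ \big|\ X=x\big).$$
Thus $\Gamma_S\le2LN$. Moreover, $\Gamma_S(x)\le2N\,E(|\theta-\hat\theta(x)|_\infty\mid X=x)$ for any estimator $\hat\theta$. Take moving averages of length $\lfloor n^{1/3}\rfloor$. By (3) with $\beta=1/4$, their expected maximal error is at most $Cn^{-1/6}\sqrt{\log n}$. Hence
$$\sum_o\pi(o)\Phi_o(S)\le CN^{-1/2}+CNn^{-1/6}\sqrt{\log n}\le Cn^{-1/24}. \qquad\square$$

On functions with small partial derivatives, the signed kernel is almost positive. Write $x^-=\max(-x,0)$.

**Lemma 3** *Assume (a1)–(a3), (ε1), (ε2) and (s1). Fix $\Lambda>0$ and a sequence $\zeta_n\to0$. Then $E(K^\varepsilon f)^-\to0$, uniformly over $a$, the errors, and all $C^1$ functions $f:\mathbb R^n\to[0,1]$ satisfying*
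$$\sup_x|\nabla f(x)|_2\le\Lambda,\qquad E|\nabla f(X')|_\infty\le\zeta_n .$$

**Proof** *Truncation.* Fix $\varrho>1$, and choose $M$ with $\sigma+\varrho\sqrt{\omega(M)}\le\sigma_1$. Let $e_i$ be $\varepsilon_i\mathbf 1\{|\varepsilon_i|\le M\}$ minus its conditional mean given $\mathcal F_{i-1}$. Then $|e_i|\le2M$. The conditional variances of $e_i$ and $\varepsilon_i-e_i$ are at most $\sigma^2$ and $\omega(M)$, respectively. Hence $e+z(\varepsilon-e)$ is admissible for every complex $z$ with $|z|\le\varrho$.

The quantity $K^{e+z(\varepsilon-e)}f$ is a polynomial $\sum_jA_jz^j$ with random coefficients. Averaging (9) over $|z|=\varrho$ gives $\sum_j\varrho^{2j}E|A_j|^2\le2$. Therefore
$$\|K^\varepsilon f-K^ef\|_2\le\sum_{j\ge1}\|A_j\|_2\le\frac{\sqrt2}{\varrho-1}. \tag{13}$$

*Replacement of blocks.* Take $q\in(2,3]$ from (10) for the bound $2M$. Constants may now depend on $M$. Define a convex function $\Psi$ by $\Psi=0$ on $[0,\infty)$ and $\Psi''(x)=\min(1,x^-)$. Then $|\Psi'(x)|\le|x|$ and
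$$|\Psi(x+y)-\Psi(x)-\Psi'(x)y-\tfrac12\Psi''(x)y^2|\le|y|^q .$$

Put $V_b=V_b^e(f)$. Since $f\ge0$, we have $\Psi(V_0)=0$. For $b\le B$, use (7) and expand both $\Psi(V_b)$ and $\Psi(V_{b-1})$ about $\bar g$. For large $n$,
$$E_*(V_b-\bar g)^2\le(\eta_b^2+\lambda^2)v^2\le v^2=E_*(V_{b-1}-\bar g)^2 .$$
Since $\Psi''\ge0$, the difference of the second-order terms is nonpositive. Also $|V_b-\bar g|\le Cv$ and $v^q\le E_*|V_{b-1}-\bar g|^q$. It follows that
$$E\Psi(V_b)-E\Psi(V_{b-1})\le\eta_bE(|\bar g|v)+CE|V_{b-1}-\bar g|^q. \tag{14}$$

Let $f^{(b)}$ be the average of $f$ over the variables in $I_b$, with respect to $N(\theta_{I_b},I)$. Then $V_{b-1}-\bar g=V_{b-1}^e(f-f^{(b)})$. The Gaussian Poincaré inequality [18] states that $E|F(Z)-EF(Z)|^r\le C_rE|\nabla F(Z)|_2^r$ for $r\geq1$. Together with (9) and (10), it gives
$$E|V_{b-1}-\bar g|^r\le CE|\nabla_{I_b}f(X')|_2^r,\qquad r\in\{2,q\}.$$
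By (9), $E\bar g^2\le2$. Sum (14) over $b\le B$. For the first terms use the Cauchy–Schwarz inequality. For the second use $|\nabla_{I_b}f|_2\le\sqrt k\,|\nabla f|_\infty$ and Jensen's inequality. We obtain
$$E\Psi(V_B)\le C\Lambda\Big(\sum_b\eta_b^2\Big)^{1/2}+C\Lambda^2\zeta_n^{q-2}\to0 .$$

In the last block, $|V_{B+1}-\bar g|\le\eta_{B+1}v$, while $\Psi(\bar g)\le E_*\Psi(V_B)$ by convexity. This step therefore adds at most $C\eta_{B+1}$. Hence $E\Psi(K^ef)\to0$.

For each $\epsilon>0$ we have $x^-\le\epsilon+C_\epsilon\Psi(x)$, so $E(K^ef)^-\to0$. Now use (13) and let $\varrho\to\infty$. All bounds are uniform as claimed. □

We can now construct $T^*$. For a signed measure on $\mathbb R^d$ write $\|\nu\|=\sup_u|\nu\{z\le u\}|$.

1. Replace $T$ by the statistic $S$ of Lemma 2, with finite range $\mathcal Z$.
2. Form the signed law $\hat\mu$ of $S$.
3. Let $\Pi\hat\mu$ be a probability measure on $\mathcal Z$ nearest to $\hat\mu$ in $\|\cdot\|$. Among the minimizers, take the one of least Euclidean norm.
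4. Draw $T^*$ from $\Pi\hat\mu$.

Let $\mu$, $\bar\mu$ and $U$ now refer to $S$. By Lemma 2 and (11),
$$\sup_u|P(T^*\le u)-Q_a(T\le u)|\le\chi_n+E\|\Pi\bar\mu-\bar\mu\|+\sqrt{2\kappa_n}+Cn^{-1/24}. \tag{15}$$
It remains to bound the second term. Put $\bar F(x)=\bar\mu\{U<x\}$ for $x\in[0,1]^d$. Fix $l$ and divide $[0,1)^d$ into dyadic cubes of side $2^{-l}$.

*Oscillation.* Let $O_l$ be the supremum of $|\bar F(x)-\bar F(x')|$, where $x$ lies in the closure of a cube and $x'$ is the lower corner of that cube. Binary expansion splits $[0,x)\setminus[0,x')$ into dyadic boxes. There is at most one box of each shape $2^{-j_1}\times\dots\times2^{-j_d}$, and only shapes with $|j|_\infty>l$ occur.

The marginals of $U$ are uniform, so a box $R$ of shape $j$ has $\mu\{U\in R\}\le2^{-|j|_\infty}$. Summing (12) over all boxes of this shape gives
$$E\max_R\big(\bar\mu\{U\in R\}\big)^2\le2\cdot2^{-\delta|j|_\infty}.$$
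Therefore
$$EO_l\le\sqrt2\sum_{j\in\mathbb N^d,\ |j|_\infty>l}2^{-\delta|j|_\infty/2}. \tag{16}$$
The right side does not depend on $n$ and tends to zero as $l\to\infty$.

*Negative mass.* Let $N_l$ be the sum of $(\bar\mu\{U\in R\})^-$ over the $2^{ld}$ cubes $R$. Each summand has the form $(K^\varepsilon f_\phi)^-$ with $0\le\phi\le1$. Differentiating the Gaussian density in the definition of $f_\phi$ gives $|\nabla f_\phi|_2\le(s^2-1)^{-1/2}$. Differentiating the conditional probabilities of $S$ instead gives
$$E|\nabla f_\phi(X')|_\infty\le E_{Q_a}\Gamma_S(X)\le Cn^{-1/24}.$$
By Lemma 3, $EN_l\to0$ uniformly for each fixed $l$.

*A nearby probability measure.* Mix the conditional laws $\mu(\cdot\mid U\in R)$ with weights
$$\frac{\max(\bar\mu\{U\in R\},0)}{1+N_l}.$$
These weights sum to one, and they differ from the numbers $\bar\mu\{U\in R\}$ by at most $2N_l$ in total. Under the mixture, the distribution function of $U$ is therefore within $2N_l$ of $\bar F$ at all corners of the cubes. By monotonicity it is within $2N_l+2O_l$ of $\bar F$ everywhere. The first marginal of the mixture is a probability measure on $\mathcal Z$, so
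$$\|\Pi\bar\mu-\bar\mu\|\le2N_l+2O_l .$$

Insert this into (15), let $n\to\infty$, and then let $l\to\infty$ using (16). This proves the main theorem.

**Theorem 3** *Assume (a1), (a3) and (s1), and fix $d$ and $\omega$. There is a sequence $\Delta_n\to0$, depending only on $\beta,L,D,\sigma,s,d,\omega$, with the following property. For every statistic $T$ in model (2) with values in a Borel set $\mathcal Z_0\subset\mathbb R^d$, there is a randomized statistic $T^*$ in model (1), with values in $\mathcal Z_0$, such that*
$$\sup_{u\in\mathbb R^d}|P(T^*\le u)-Q_a(T\le u)|\le\Delta_n$$
*for all $a\in\Sigma(\beta,L)$ and all errors satisfying (ε1) and (ε2). The construction of $T^*$ uses neither $\beta$ nor $\omega$.*

By a diagonal argument, $s$ may be replaced by a sequence $s_n\downarrow\sigma$ that decreases sufficiently slowly. This sequence may depend on $\beta$ and $\omega$. We do not claim the result for $s=\sigma$.

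Theorems 2 and 3 together also handle unbounded losses. Fix $0<p<\infty$. Let $\mathfrak A$ be any functional with $|\mathfrak A|\le1$ on a set $\Sigma'\subset\Sigma(\beta,L)$; both may depend on $n$. Let $\mathcal R_n^G(s)$ be the minimax value of $E|T-\mathfrak A(a)|^p$ over $\Sigma'$ in (2). Let $\mathcal R_n$ be the minimax value in (1), with the supremum taken also over all errors satisfying (ε1) and (ε2).

**Theorem 4** *Under (a1), (a3) and (s1), uniformly in $\mathfrak A$ and $\Sigma'$,*
$$\mathcal R_n\le(1+o(1))\,\mathcal R_n^G(s)+6^p\chi_n .$$

**Proof** Let $r^p>\mathcal R_n^G(s)$, and take $T$ with maximal risk at most $r^p$. Form $T^*$ and $T^\circ$, and truncate $T^\circ$ to $[-1,1]$. Fix $\varrho>1$. Use the estimator $T^*$ if $|T^*-T^\circ|\le2\varrho r$, and $T^\circ$ otherwise.

Let $A^*$ and $A^\circ$ be the absolute errors of $T^*$ and $T^\circ$, divided by $r$. There are three cases for the normalized error of the combined estimator.

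- If $A^\circ>\varrho$, it is at most $3A^\circ$.
- If $A^\circ\le\varrho$ and $T^*$ is used, it equals $A^*\le3\varrho$.
- If $A^\circ\le\varrho$ and $T^\circ$ is used, it equals $A^\circ$, and $A^*>\varrho$.

Thus the risk divided by $r^p$ is at most
$$E\min(A^*,3\varrho)^p+\varrho^{p/2}P(A^*>\varrho)+3^pE\big[(A^\circ)^p;A^\circ>\sqrt\varrho\,\big].$$
By Theorem 3, the first two terms total at most $1+\varrho^{-p/2}+o(1)$. By Theorem 2, $P(A^\circ>x)\le Cx^{-p(1+\delta)}+\chi_n$. Since $A^\circ\le2/r$, the third term is at most $C_p\varrho^{-p\delta/2}+(6/r)^p\chi_n$. Let $r^p\downarrow\mathcal R_n^G(s)$, and let $\varrho$ grow slowly with $n$. □

If $\omega$ admits independent $N(0,\sigma^2)$ errors, then also $\mathcal R_n\ge\mathcal R_n^G(\sigma)$. In this sense Gaussian errors are asymptotically least favourable for every power loss, although the errors need not have any moment beyond the second.

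## 5. Three examples

**(a) Functionals on $W_m^2$.** For $m\ge1$, every bounded subset of $W_m^2[0,1]$ lies in some $\Sigma(1/2,L)$. Let $\mathfrak A$ be any functional on such a set. Suppose that, in model (2), an estimator satisfies
$$r_n(a)\,\big(T_n-\mathfrak A(a)\big)\xrightarrow{d}G_a$$
for some $r_n(a)>0$ and some law $G_a$. Under (a1), (ε1), (ε2) and (s1), the estimator $T_n^*$ has the same limit.

Here $T_n$ may be the Gasser–Müller plug-in estimator or any bias-corrected estimator, and $G_a$ need not be normal. So the existence of an estimator obeying a central limit theorem under the errors of [1] need only be checked for Gaussian errors of slightly larger variance.

**(b) Tests and confidence intervals.** Assume the conditions of Theorem 3. A test is a statistic with values in $\{0,1\}$. Its entire power function on $\Sigma(\beta,L)$ is therefore reproduced up to $o(1)$, whatever the hypotheses are.

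For a confidence interval $[T_1,T_2]$, apply the theorem to $(T_1,-T_2,T_2-T_1)$ with
$$\mathcal Z_0=\{z:z_1+z_2+z_3=0,\ z_3\ge0\}.$$
The result is again an interval. Its coverage probability and the distribution function of its length agree with the Gaussian ones, uniformly up to $o(1)$.

**(c) Norms.** Let $t_i=i/n$ and $1/2<\beta\le1$. Let $r\ge1$ not be an even integer. In Gaussian white noise, $\|a\|_r$ can be estimated over $\Sigma(\beta,L)$ with root mean squared error $O((n\log n)^{-\beta/(2\beta+1)})$ [9, Corollary 3.1 and Theorem 3.3]. The estimator uses Hermite polynomials of degree of order $\log n$.

For $\beta>1/2$, model (2) is asymptotically equivalent to white noise [2], so the same rate holds in probability in (2). By Theorem 2 it is attained, uniformly in probability, under (ε1) alone.

## 6. Necessity of the conditions

The first construction below hides a rough signal in the errors. The same device is used in variance estimation [23].

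**Theorem 5** *Let $t_i=i/n$, and fix any $\sigma,s,L>0$.*

*(i) If $0<\beta\le1/4$, the conclusion of Theorem 3 fails for a sequence of tests. It fails even over independent, identically distributed, symmetric errors with variance exactly $\sigma^2$ and $E|\varepsilon_i|^3\le(2\sigma+L)^3$.*

*(ii) For every $\beta\in(0,1]$, it fails for a sequence of tests if (ε2) is dropped.*

*(iii) Let $\beta\in(0,1]$, and let $N_n\to\infty$ be integers. There are a function $\omega$ and statistics $T_n$ with at most $2^{N_n}$ values that cannot be reproduced in total variation. More precisely, for any statistics $T_n^*$, the supremum of the total variation distance between the laws of $T_n^*$ and $T_n$ tends to one. The supremum is over $a\in\Sigma(\beta,L)$ and independent errors satisfying (ε1) and (ε2).*

**Proof** (i) Put $c=L/2$ and $\gamma=cn^{-1/4}$. For signs $\zeta_1,\dots,\zeta_n$, let $a_\zeta$ interpolate the values $\gamma\zeta_i$ linearly and be constant on $[0,1/n]$. Then
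$$|a_\zeta(t)-a_\zeta(u)|\le2\gamma\min(1,n|t-u|)\le L|t-u|^{1/4},$$
so $a_\zeta\in\Sigma(\beta,L)$.

In (2), consider the test that rejects when $\sum_i(X_i^2-s^2)>0$. Its rejection probability tends to $1/2$ at $a=0$. At $a_\zeta$ it does not depend on $\zeta$ and tends to $\Phi(c^2/(\sqrt2s^2))>1/2$, where $\Phi$ is the standard normal distribution function.

Now take the $\zeta_i$ to be fair signs. Let $e_i=\pm\sqrt{\sigma^2-\gamma^2}$ be symmetric. Let $\xi_i$ be symmetric, with absolute value $\gamma n^{3/4}$ with probability $n^{-3/2}$ and zero otherwise. Take all these variables independent. Compare two situations:

- $a=0$, with errors $e_i+\gamma\zeta_i$;
- $a=a_\zeta$, with errors $e_i+\xi_i$.

Both error laws satisfy the stated conditions. After averaging over $\zeta$, the two laws of $Y$ are within $n^{-1/2}$ in total variation. So no test based on $Y$ has both limiting rejection probabilities.

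(ii) Fix a small $\gamma>0$, and let $a\equiv\pm\gamma/\sqrt n$. Let the $Y_i$ be independent, equal to $\pm\sigma^2\sqrt n/\gamma$ (with the sign of $a$) with probability $\gamma^2/(\sigma^2n)$, and zero otherwise. Then (ε1) holds.

For both signs, the whole sample vanishes with the same probability, which is at least $1-\gamma^2/\sigma^2$. The two rejection probabilities of any test thus differ by at most $\gamma^2/\sigma^2$. In (2), the sign of $\sum_iX_i$ gives the difference $2\Phi(\gamma/s)-1$, which is larger when $\gamma$ is small.

(iii) We may assume $N=N_n\le\log n$. Put $\gamma=N^{1/8}$. Let $\phi$ be a nonzero smooth function supported in $(0,1)$, with $0\le\phi\le1$. For $\zeta\in\{-1,1\}^N$ put
$$a_\zeta(t)=\gamma n^{-1/2}\sum_{j=1}^N\zeta_j\phi(Nt-j+1).$$
These functions and each of their derivatives tend to zero uniformly, so $a_\zeta\in\Sigma(\beta,L)$ for large $n$.

Let the $j$th coordinate of $T$ be the sign of the sum of the $X_i$ with $t_i\in((j-1)/N,j/N]$. Under $Q_{a_\zeta}$ these coordinates are independent, and $E\zeta_jT_j\ge c\gamma/\sqrt N$ for some $c>0$. Thus $\zeta\cdot T$ has mean at least $cN^{5/8}$ and variance at most $N$. Consequently, uniformly in $\zeta$,
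$$Q_{a_\zeta}(\zeta\cdot T>N^{9/16})\to1. \tag{17}$$

In (1), put $v_n=\sqrt n/\gamma^2$. Let the $Y_i$ be independent, equal to $v_n\operatorname{sign}a_\zeta(t_i)$ with probability $|a_\zeta(t_i)|/v_n$, and zero otherwise. The errors are centered, are bounded for each $n$, and have variances at most $1/\gamma\to0$. They therefore satisfy (ε1) for large $n$, and (ε2) with a single function $\omega$.

Take $\zeta$ uniform. The expected number of nonzero observations is at most $\gamma^3=N^{3/8}$. Given $Y$, the signs of the intervals without nonzero observations remain independent and fair. Any statistic $T^*\in\{-1,1\}^N$ therefore satisfies
$$E|\zeta\cdot T^*|\le\sqrt N+N^{3/8}.$$
For some $\zeta$, the probability that $\zeta\cdot T^*>N^{9/16}$ is then at most $2N^{-1/16}$. Allowing $T^*$ to take values outside the cube cannot increase the probability of this subset of the cube. Comparison with (17) completes the proof. □

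By (iii), no Markov kernel turns the sample (1) into the sample (2) with vanishing total variation error, uniformly over such a class of errors. Yet, for $\beta>1/4$ and $s>\sigma$, Theorem 3 reproduces every procedure with a bounded number of outcomes.
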